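# Predicting Which Optimal Allocation a Distributed Augmented Lagrangian Algorithm Selects Is PSPACE-Complete for Piecewise Quadratic Costs on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Kia's distributed Augmented Lagrangian algorithm converges to a single optimal resource allocation even when the costs are merely convex and many allocations are optimal. This paper asks which one. For every fixed rational penalty parameter in (0,1), we show that predicting the limit is PSPACE-complete for convex, differentiable, piecewise quadratic costs on weighted connected graphs, with rational data written in binary. Hardness holds for one scalar resource and the all-zero initial state. In the hard instances the optimal set is a segment along which two agents with identical costs trade, and it is PSPACE-hard to tell whether the algorithm ends near one endpoint or the other. Unless P = PSPACE, no efficiently computable tie-breaking rule therefore describes the algorithm, even approximately. Hardness also holds for a decentralized ADMM iteration when the initial multipliers are part of the input. These are worst-case results, and they use coefficients of exponentially different magnitudes.**

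## I. Introduction

This paper concerns how a distributed optimization algorithm breaks ties. In an in-network resource allocation problem, a group of agents divides a demand so as to minimize the sum of their costs. When several agents have the same constant marginal cost over a range, as generators with equal bids do, there is a continuum of optimal allocations. The network is indifferent among them, but the agents need not be, since the choice decides who supplies the resource.

Kia [1] proposed a continuous-time Augmented Lagrangian algorithm with three scalar states per agent. Its distinguishing guarantee, obtained by semistability analysis, is convergence to one point of the optimal set for merely convex costs. Related guarantees hold for several coupling constraints [2] and for general saddle-point dynamics [3]. None of these results identifies the point.

The limit is understood in two situations. Linear methods typically converge to a projection of the initial state, as Douglas–Rachford splitting does for subspaces [4]. Alternatively, one can modify the algorithm with a vanishing regularization that enforces a chosen selection [5], [6]. For unmodified nonlinear methods, counterexamples exclude certain regularizers as descriptions of gradient descent [7]. They leave open whether some other tractable rule, depending on all the data, predicts the limit.

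For the simplex method, the corresponding question is settled. After hardness results in [8], [9], Fearnley and Savani [10] proved that finding the solution returned by Dantzig's rule is PSPACE-complete. Hardness is also known for online gradient descent on a repeated sequence of examples [11] and for general Lipschitz differential equations [12]. The algorithm of [1] appears far more restricted. It is time invariant, its only nonlinearities are monotone functions of one variable, and the distance between two trajectories never increases. We know of no earlier hardness result for the limit of such a nonexpansive solver applied to one explicitly given convex problem.

Our contribution is to determine the complexity of this limit for piecewise quadratic costs with rational data. Theorem 5.1 shows that it is PSPACE-hard to decide which of two tied agents receives almost the whole disputed amount. Proposition 5.1 gives the matching upper bound, and Proposition 5.2 transfers hardness to a decentralized ADMM iteration with given initial multipliers. In contrast, the optimal set itself can be found in polynomial time by sorting breakpoints.

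The proof rests on the observation that, with weak links and steep costs, the algorithm behaves like an almost lossless network of masses and springs, despite the damping from the augmented term. The breakpoints of the costs act as brakes that slow oscillations switch on and off. The brakes let the network permute five amplitudes exponentially many times without ever amplifying a signal. By the work of Barrington [13] and Cai and Furst [14], such permutations suffice for polynomial-space computation.

## II. Notations and Definitions

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|q|_K=(q^\top Kq)^{1/2}$, and $e_i$ for a coordinate vector. For $R\ge0$, let
$$\operatorname{sat}_R(s)=\max\{-R,\min\{R,s\}\},\qquad \operatorname{dz}(s)=s-\operatorname{sat}_1(s).$$
Graphs are undirected and connected, with positive edge weights. The Laplacian is $L$ and its pseudoinverse is $L^+$. Superscripts index agents. A symmetric matrix $K$ is *strictly diagonally dominant* if $K_{ii}>\sum_{j\ne i}|K_{ij}|$ for all $i$. Such a matrix is positive definite.

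A cost is *piecewise quadratic* if its derivative is continuous, nondecreasing and piecewise affine with finitely many pieces. It is specified by the rational breakpoints and coefficients of this derivative. All numbers are written in binary. Deciding the truth of a quantified Boolean formula is PSPACE-complete [15].

## III. Problem Statement

An *instance* consists of a graph on $N$ agents with rational weights, piecewise quadratic costs $f^i$, and rational demand shares $\bar b^i$. We require that the problem
$$\min_{x\in\mathbb R^N} f(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i=1}^N x^i=\sum_{i=1}^N\bar b^i \tag{1}$$
have a nonempty solution set $X^\star$.

Fix a rational $\rho\in(0,1)$. The algorithm of [1, eq. (9)] has states $(v,y,x)$. With $u=v+\bar b$, it reads
$$\dot u=Ly,\qquad \dot y=x-u-Ly,\qquad \dot x=-\nabla f(x)-\rho(x-u)-y. \tag{2}$$
We abbreviate (2) as $\dot\xi=F(\xi)$ with $\xi=(u,y,x)$. The *cold start* is $v(0)=y(0)=x(0)=0$.

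By [1, Theorem 5.1], the cold-start trajectory converges to a point $(x_\infty,y^\star\mathbf 1,x_\infty)$, where $x_\infty\in X^\star$ and $\nabla f(x_\infty)=-y^\star\mathbf 1$. The Appendix reproves this for our instances. Our problem is to compute $x_\infty$ from the instance.

Call an agent *tied* if its commitment is not constant on $X^\star$. In one case the answer is the kind of projection that the linear theory suggests.

*Lemma 3.1 (Selection when tied agents stay on their linear pieces):* Suppose that every tied agent satisfies $\nabla f^i(x^i(t))=-y^\star$ for all $t\ge0$. Then $x_\infty$ minimizes
$$Q(x)=|x|^2+(x-\bar b)^\top(\rho I+L^+)(x-\bar b)$$
over $X^\star$.

*Proof:* Let $d$ be the difference of two points of $X^\star$. It is supported on tied agents and sums to zero. Hence $d^\top\nabla f(x(t))=0$ and $d^\top y=d^\top L^+\dot v$. By (2), $d^\top(x+\rho(y+v)+L^+v)$ is constant, and it is zero initially. In the limit this gives $d^\top\nabla Q(x_\infty)=0$. □

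We will show that, without this hypothesis, no tractable rule can replace $Q$ unless P = PSPACE.

## IV. A Mechanical Model of the Algorithm

This section relates (2) to a mechanical system that is easier to design. We allow $L$ in (2) to be either a Laplacian or a positive definite matrix. In the first case, only states with the same value of $\mathbf 1^\top u$ are compared. The Lyapunov function of [1, eq. (17)] defines the inner-product norm
$$\|(u,y,x)\|^2=u^\top L^+u+|x|^2+(1-\rho)|y|^2+\rho|y+u|^2.$$
Let $\Delta$ denote differences between two states. Substituting (2), as in the Appendix of [1], gives
$$\langle\Delta F,\Delta\xi\rangle=-\Delta x^\top\Delta\nabla f-\rho|\Delta x-\Delta u|^2-(1-\rho)\Delta y^\top L\Delta y\le0. \tag{3}$$

*Lemma 4.1 (Comparison with approximate trajectories):* Let $\xi$ solve (2). Let $\hat\xi$ be piecewise Lipschitz on $[0,t_1]$, with jumps of total norm $J$, and suppose $\dot{\hat\xi}-F(\hat\xi)=r+(0,0,g)$ almost everywhere. Then
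$$\|\xi(t_1)-\hat\xi(t_1)\|\le\|\xi(0)-\hat\xi(0)\|+J+\int_0^{t_1}\big(\|r\|+|L|^{1/2}|g|\big)dt+\Big(\frac1{2\rho}\int_0^{t_1}|g|^2dt\Big)^{1/2}.$$

*Proof:* Since $|\Delta u|\le|L|^{1/2}\|\Delta\xi\|$,
$$|\Delta x^\top g|\le\rho|\Delta x-\Delta u|^2+\frac{|g|^2}{4\rho}+|L|^{1/2}|g|\,\|\Delta\xi\|.$$
Together with (3), this shows that $\big(\|\Delta\xi(t)\|^2+\frac1{2\rho}\int_t^{t_1}|g|^2\big)^{1/2}$ grows at rate at most $\|r\|+|L|^{1/2}|g|$ between jumps. The jumps increase it by at most $J$ in total. □

Consider nodes $0,\dots,n$, a strictly diagonally dominant matrix $K$, a number $\gamma\ge1$, and thresholds $R_i\ge0$ for $i\ne0$. Put $D_i=\gamma\operatorname{sat}_{R_i}$. A *motion* is a piecewise Lipschitz triple $(q,w,X)$ on $[0,\tau_*]$, where $\tau_*\ge1$, with finitely many jumps and with
$$X_i=-D_i(w_i)\quad(i\ne0),\qquad w_0=-\operatorname{dz}(X_0)/\gamma. \tag{4}$$
Its *defect* is
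$$\mathcal D=\int_0^{\tau_*}\big(|q'-w|_K+|w'+Kq-X|\big)d\tau+\sum_{\text{jumps}}\big(|\Delta q|_K+|\Delta w|\big).$$
A motion of zero defect describes unit masses with positions $q$, velocities $w$, stiffness matrix $K$ and friction forces $X$.

For $\eta\in(0,1/2]$, the *reduced system* is (2) with $L=\eta^2K$ and the even costs defined by
$$\nabla f_0(x)=\operatorname{dz}(x/\eta)/\gamma,\qquad(\nabla f_i)^{-1}(s)=\eta D_i(s)+\eta^2s\quad(i\ne0). \tag{5}$$
Given a motion, set $\hat x_0=\eta X_0$ and $\hat x_i=\eta X_i-\eta^2w_i$ for $i\neq0$. Then $\nabla f(\hat x)=-w$.

*Lemma 4.2 (The algorithm follows motions of small defect):* Suppose $w_0(0)=0$. Let $\Gamma\ge2$ bound $n$, $1/\rho$, $\gamma$, all $R_i$, $|K|$, $\tau_*$, the number of jumps, and the suprema and Lipschitz constants of the motion. Put $\lambda=\rho+\eta^{-2}$. The solution of the reduced system with
$$\xi(0)=\big(\eta Kq(0),\ 0,\ \hat x(0)+\lambda w(0)\big) \tag{6}$$
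satisfies
$$\|\xi(\tau_*/\eta)-(\eta Kq(\tau_*),w(\tau_*),0)\|\le\mathcal D+\Gamma^{O(1)}\sqrt\eta.$$

*Proof:* In this proof, constants in $O(\cdot)$ are $\Gamma^{O(1)}$. First take $\hat\xi(t)=(\eta Kq,w,\hat x)(\eta t)$. Its residuals in the three equations of (2) are
$$\eta^2K(q'-w),\qquad\eta(w'+Kq-X)+O(\eta^2),\qquad O(\eta).$$
The last estimate uses $\nabla f(\hat x)=-w$. Assign the first two residuals to $r$ and the third to $g$. On $[0,\tau_*/\eta]$, the jumps and $r$ contribute $\mathcal D+O(\eta)$ in Lemma 4.1, and $g$ contributes $O(\sqrt\eta)$.

To match (6), add $e^{-\lambda t}(0,-w(0),\lambda w(0))$ to $\hat\xi$. This term vanishes at node 0 and is $O(\eta)$ at the final time. For $i\ne0$, (5) gives $\nabla f_i(x)=\eta^{-2}x-\phi_i(x)$, where $|\phi_i|\le\gamma R_i/\eta$ and $\phi_i$ is $\eta^{-2}$-Lipschitz. By the choice of $\lambda$, the added residual is $O(e^{-\lambda t})$ plus the change in $\phi$. In coordinate $i$, that change is at most
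$$\min\{2\gamma R_i/\eta,\ \eta^{-2}\lambda|w_i(0)|e^{-\lambda t}\}.$$
Splitting its integral at $t=3\log(1/\eta)/\lambda$ bounds it by $O(\eta\log(1/\eta))$. Assign the added residual to $r$ and apply Lemma 4.1. □

The next lemma uses Gremban's doubling construction [16].

*Lemma 4.3 (Realization on a graph):* Suppose that a reduced system has rational data and that the nonzero entries of $K$ connect all nodes. Let its initial state be rational, with $y(0)=0$ and $u_0(0)=x_0(0)=0$. In polynomial time one can construct an instance whose cold-start trajectory has $x^1(t)=x_0(t)/\eta$ and which has the following properties.

1. Every cost has at most three pieces, and $f^i$ is strongly convex for $i\ge3$.
2. Agents 1 and 2 have the same cost and the same demand share.
3. $X^\star$ is the segment on which $x^1=-x^2\in[-1,1]$ and all other commitments are fixed.

*Proof:* Replace node $i$ by agents $i^+$ and $i^-$, each with cost $f_i$. For $i\ne j$, use weight $|K_{ij}|$ on the edges $i^+j^+$ and $i^-j^-$ if $K_{ij}<0$, and on the edges $i^+j^-$ and $i^-j^+$ if $K_{ij}>0$. Join $i^+$ to $i^-$ with weight $\frac12(K_{ii}-\sum_{j\ne i}|K_{ij}|)$. Multiply all weights by $\eta^2$.

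The graph is connected, and its Laplacian maps $(y,-y)$ to $\eta^2(Ky,-Ky)$. Since the costs are even, $(\xi,-\xi)$ solves (2) on this graph with total demand zero. The optimal allocations have $x^{0^+}=-x^{0^-}\in[-\eta,\eta]$ and all other commitments zero.

Now replace each agent's cost $f^i$ by $f^i(\cdot+x^i(0))$ and set $\bar b=u(0)-x(0)$. In the variables $v=u-u(0)$ and $x-x(0)$, the trajectory is the cold-start trajectory. Finally, divide all states and demand shares by $\eta$ and replace each cost $f^i$ by $\eta^{-2}f^i(\eta\,\cdot)$, which preserves (2). Agents 1 and 2 are $0^+$ and $0^-$. □

## V. Complexity of the Selected Allocation

We first describe the computation that the network will perform. A *loop program* on $d$ bits is a list of $m$ instructions of the form "if bit $i$ of the counter equals $\beta$, apply the transposition $(j\ k)$ of $\{1,\dots,5\}$." The list is executed once for each counter value $0,1,\dots,2^d-1$, in that order. The *value* of the program is the resulting permutation. Let $\alpha=(1\,2\,3\,4\,5)$.

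*Lemma 5.1 (Loop programs; cf. [13], [14]):* From a quantified Boolean formula $\Psi$ one can compute in polynomial time a loop program whose value is $\alpha^2$ if $\Psi$ is true and $\alpha$ otherwise.

The proof is in the Appendix.

*Theorem 5.1 (Hardness of predicting the limit of (2)):* Fix rational $\rho,\delta\in(0,1)$. From a quantified Boolean formula $\Psi$ one can compute in polynomial time an instance with properties 1–3 of Lemma 4.3 whose cold-start limit satisfies
$$x^1_\infty\ge1-\delta\ \text{ if }\Psi\text{ is true},\qquad x^1_\infty\le-1+\delta\ \text{ if }\Psi\text{ is false}.$$

*Proof:* We build a motion that runs the loop program and then leaves its answer in the force on node 0. A symmetry argument shows that the answer persists for all later time.

*Step 1: Parameters.* Take the program of Lemma 5.1. By appending pairs of identical instructions, we may assume that its transpositions connect all five symbols. Let $T=m2^d$.

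Choose an even integer $\Lambda_0$ of polynomial bit length that is at least a large constant times $T/\delta$. Put $\Lambda_{k+1}=\Lambda_k^c$ for a large constant integer $c$, and set
$$\varepsilon=1/\Lambda_1,\qquad\gamma=\Lambda_2,\qquad R=\Lambda_3,\qquad\Omega=\Lambda_4,\qquad\eta=1/\Lambda_5.$$
All these numbers have polynomial bit length. Call a quantity *negligible* if it is at most $\Lambda_k^{O(1)}\Lambda_{k+1}^{-1/2}$ for some $k\le4$, with an exponent $O(1)$ independent of $c$. For large $c$, a bounded number of negligible quantities sum to less than $\delta/2$.

*Step 2: Cells and their schedule.* There are five *register cells* $1,\dots,5$ and two *auxiliary cells* $A_l,B_l$ for each instruction $l$. If instruction $l$ transposes $j$ and $k$, define entries of a symmetric matrix $H$, indexed by cells, by
$$H_{A_l,j}=1/\sqrt2,\qquad H_{A_l,k}=-1/\sqrt2,\qquad H_{A_l,B_l}=\sqrt3.$$
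All entries not so determined are zero. Let $\tilde H$ be a rational symmetric matrix with the same zero pattern and $|\tilde H-H|\le\varepsilon$.

Divide $[0,T\ell]$ into slots of length $\ell=\pi/\varepsilon$, one for each step of the program. Put $\tau_*=T\ell+\gamma\Lambda_0$. At each time a cell is either *free* or *locked*:

- $A_l$ is free during the $l$-th of every $m$ consecutive slots.
- $B_l$ is free when the current counter value violates the condition of instruction $l$.
- A register cell is free on $[0,T\ell]$ and locked on $(T\ell,\tau_*]$.

The first two schedules continue periodically after $T\ell$. We give the third the period $\gamma^2\ell>\tau_*$. Thus cell $j$ is free on one window of length $W_j$ and center $\tau_j$, repeated with period $\Pi_j\ge2W_j$.

Since $\Pi_j/\ell$ is an integer, $\omega_j=\pi/\Pi_j$ is rational. Define
$$\sigma_j(\tau)=R\cos\big(\omega_j(\tau-\tau_j)\big).$$
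Apart from window endpoints, cell $j$ is free exactly when $|\sigma_j|>R\cos(\omega_jW_j/2)$.

*Step 3: The network.* Besides node 0, each cell $j$ has three nodes $j_a,j_b,j_c$. Nodes $j_a$ and $j_b$ have a common integer threshold within 1 of $R\cos(\omega_jW_j/2)$. The clock node $j_c$ has threshold zero. The nonzero entries of $K$ are, up to symmetry,
$$K_{00}=1,\qquad K_{0,1_a}=-K_{0,1_b}=\tfrac14,$$
$$K_{j_aj_a}=K_{j_bj_b}=\tfrac{\Omega^2+1}2,\qquad K_{j_aj_b}=\tfrac{\Omega^2-1}2,$$
$$K_{j_cj_c}=\omega_j^2,\qquad K_{j_aj_c}=K_{j_bj_c}=-1/\Omega,$$
$$K_{j_ak_a}=K_{j_bk_b}=-K_{j_ak_b}=\varepsilon\tilde H_{jk}\quad(j\ne k).$$
These entries connect all nodes. The matrix is strictly diagonally dominant because $\frac14+\frac1\Omega+2\varepsilon\sum_k|\tilde H_{jk}|<1$ and $2/\Omega<\omega_j^2$.

Let $\Sigma$ exchange $j_a$ with $j_b$ in every cell, fix the clock coordinates, and negate coordinate 0. It commutes with $K$, so even and odd vectors under $\Sigma$ can be treated separately. Orthonormal coordinates for the odd part of $q$ are
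$$z_0=q_0,\qquad z_j=(q_{j_a}-q_{j_b})/\sqrt2.$$
In these coordinates $K$ acts as
$$M=\begin{bmatrix}1&\kappa e_1^\top\\ \kappa e_1&I+2\varepsilon\tilde H\end{bmatrix},\qquad\kappa=\frac{\sqrt2}4.$$
The eigenvalues of $M$ lie in $[1/2,3/2]$.

Let $\nu$ denote the odd coordinates of $w$. Steps 4 and 5 define $z$ and $\nu$. Throughout, we take
$$X_0=(Mz)_0,\qquad\nu_0=-\operatorname{dz}(X_0)/\gamma,\qquad\nu_j=-(Mz)_j/\gamma\ \text{ for locked }j. \tag{7}$$
In those steps we estimate the odd part of the defect under *ideal friction*: the $j$-th odd coordinate of $X$ is $-\gamma\nu_j$ if cell $j$ is locked and zero if it is free. Step 6 accounts for the difference from (4). Under ideal friction, (7) balances the forces exactly at node 0 and at all locked cells.

*Step 4: Running the program.* Start from $z=200(e_5-e_4)$ and keep $z_0=0$ on $[0,T\ell]$. Consider a slot for instruction $l$, with transposition $(j\ k)$. Suppose that the vector $z^{\rm in}$ at its start is supported on the register. Let $H^\circ$ be $H$ with the rows and columns of locked cells set to zero. At time $s\in[0,\ell]$ into the slot, define the cell coordinates by
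$$z=\cos\big(s(I+\varepsilon H^\circ)\big)z^{\rm in},$$
and put $\nu=z'$ on free cells. Locked cells stay at zero.

We have $H^\circ=he_{A_l}^\top+e_{A_l}h^\top$ for a vector $h\perp e_{A_l}$, so the eigenvalues of $H^\circ$ are $0$ and $\pm|h|$. There are two cases.

- If the condition of the instruction holds, then $B_l$ is locked and $h=(e_j-e_k)/\sqrt2$. Hence $\cos(\pi H^\circ)$ acts on register vectors as $I-2hh^\top$, which is the required transposition.
- Otherwise $h=(e_j-e_k)/\sqrt2+\sqrt3e_{B_l}$ has length 2, and $\cos(\pi H^\circ)=I$.

In both cases $\sin(\pi H^\circ)=0$. Since $\ell$ is a multiple of $2\pi$, the slot ends with $z'=0$, with $z$ supported on the register, and with the instruction executed. At time $T\ell$, therefore,
$$z_1=-200\,\iota,\qquad\iota=\begin{cases}+1&\text{if }\Psi\text{ is true},\\-1&\text{otherwise}.\end{cases}$$

On free cells, the force defect is the corresponding part of $2\varepsilon(\tilde H-H)z-\varepsilon^2(H^\circ)^2z$. Its integral is at most $\Lambda_0^{O(1)}\varepsilon$. The remaining defects come from the velocities in (7), their derivatives and their jumps, and total at most $\Lambda_1^{O(1)}/\gamma$. Both bounds are negligible.

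*Step 5: Recording the answer.* For $\tau=T\ell+\gamma\theta$ with $0\le\theta\le\Lambda_0$, continue $z_0,\dots,z_5$ by
$$\frac{dz_0}{d\theta}=-\operatorname{dz}(z_0+\kappa z_1),\qquad\frac{dz_1}{d\theta}=-(z_1+\kappa z_0),\qquad\frac{dz_j}{d\theta}=-z_j\quad(2\le j\le5).$$
Determine the auxiliary coordinates by requiring $(Mz)_j=0$ at every auxiliary cell, and put $\nu_j=0$ there. This agrees with (7) and balances their forces whether they are free or locked. These coordinates are a linear function of the register coordinates, with norm at most $\Lambda_0^{O(1)}\varepsilon$.

By symmetry it suffices to treat $\iota=-1$. The forces $P=z_1+\kappa z_0$ and $p=z_0+\kappa z_1$ satisfy
$$\frac{dP}{d\theta}=-P-\kappa\operatorname{dz}(p),\qquad\frac{dp}{d\theta}=-\kappa P-\operatorname{dz}(p),\qquad(P,p)(0)=200(1,\kappa).$$
If $\operatorname{dz}(p)$ is replaced by $p$, the solution is $P\pm p=200(1\pm\kappa)e^{-(1\pm\kappa)\theta}$. At $\theta=2$ it has $P>26$ and $p<-8$. Since $|\operatorname{dz}(p)-p|\le1$, the replacement changes the solution by at most $\sqrt{1+\kappa^2}/(1-\kappa)<2$. Hence the true solution has $P>0$ and $\bar p:=-1-p>0$ at $\theta=2$.

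In the quadrant $P,\bar p\ge0$, the equations are
$$\frac{dP}{d\theta}=-P+\kappa\bar p,\qquad\frac{d\bar p}{d\theta}=\kappa P-\bar p.$$
This quadrant is invariant, and solutions in it decay at rate at least $1-\kappa>1/2$. So $z$ is bounded by an absolute constant and, for either sign of $\iota$,
$$|Mz(\tau_*)-\iota e_0|+|\nu(\tau_*)|\le O(e^{-\Lambda_0/2})+\text{negligible}. \tag{8}$$

During this phase, $|z'-\nu|\le\Lambda_0^{O(1)}\varepsilon/\gamma$ and $|\nu'|\le\Lambda_0^{O(1)}/\gamma^2$. Their integrals over a time $\gamma\Lambda_0$ are negligible, as is the jump at $T\ell$.

*Step 6: The clocks.* Complete the velocities by
$$w_0=\nu_0,\qquad w_{j_a}=\sigma_j+\nu_j/\sqrt2,\qquad w_{j_b}=\sigma_j-\nu_j/\sqrt2,\qquad w_{j_c}=\Omega^3\sigma_j,$$
and define $X_i$ for $i\ne0$ by (4).

The vector $\nu$ is bounded by an absolute constant $C$. Suppose that $|\sigma_j|$ differs from $R\cos(\omega_jW_j/2)$ by more than $C+1$. If cell $j$ is free, both $w_{j_a}$ and $w_{j_b}$ are saturated on the same side. If it is locked, both are in the linear range. In either case the friction is ideal.

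On one period, the cosine lies in a given interval of length $s$ on a set of measure $O(\sqrt s)$. The remaining times therefore have total measure at most $\Lambda_2^{O(1)}R^{-1/2}$. At those times the odd friction differs from the ideal one by $O(\gamma)$. Its contribution to the defect is negligible.

It remains to define the even part of $q$. Let $S_j=(R/\omega_j)\sin(\omega_j(\tau-\tau_j))$, so that $S_j'=\sigma_j$, and let $\bar X_j=(X_{j_a}+X_{j_b})/2$. Put
$$q_{j_c}=\Omega^3S_j,\qquad\frac{q_{j_a}+q_{j_b}}2=s_j:=S_j+\frac{\bar X_j-\sigma_j'}{\Omega^2}.$$
The even force defect at $j_a$ and $j_b$ is
$$\sigma_j'+\Omega^2s_j-q_{j_c}/\Omega-\bar X_j=0.$$
At $j_c$ the force defect is $-2s_j/\Omega$. The even position defects and jumps come only from $(\bar X_j-\sigma_j')/\Omega^2$. The numerator has total variation $\Lambda_3^{O(1)}$, and the $K$-norm contributes a factor $O(\Omega)$. The even defect is thus at most $\Lambda_3^{O(1)}/\Omega$.

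We have constructed a motion of negligible defect, for which we can take $\Gamma=\Lambda_4^{O(1)}$.

*Step 7: The answer persists.* At $\tau=0$ we have $z_0=z_1=0$, so $w_0(0)=0$ and the node 0 entries of (6) vanish. Round the other entries of $u(0)$ and $x(0)$ in (6) to rationals, with error at most $\eta$ in $\|\cdot\|$. This takes polynomial time. By (3), it moves the trajectory by at most $\eta$.

Let $\xi$ be the resulting trajectory, and put $t_1=\tau_*/\eta$ and $\xi^0=(\eta e_0,0,\eta e_0)$. Applied to all three blocks of the state, $\Sigma$ is an isometry of $\|\cdot\|$ that commutes with $F$. Lemma 4.2 and (8) give
$$\|\xi_{\rm odd}(t_1)-\iota\xi^0\|\le O(e^{-\Lambda_0/2})+\text{negligible}\le\delta.$$

Let $\tilde\xi$ be the solution that equals the even part of $\xi(t_1)$ at time $t_1$. By uniqueness it stays even, so its entries at node 0 vanish. Since $\nabla f_0(\iota\eta)=0$, the curve $\tilde\xi+\iota\xi^0$ is also a solution. By (3),
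$$\|\xi(t)-\tilde\xi(t)-\iota\xi^0\|\le\delta\qquad(t\ge t_1).$$
As $L_{00}=\eta^2$, the Cauchy–Schwarz inequality yields $|u_0(t)/\eta-\iota|\le\delta$. In the instance given by Lemma 4.3, $x$ and $u$ have the same limit. Hence $|x^1_\infty-\iota|\le\delta$. □

On these instances the constant guess $x^1_\infty=0$ has error at most 1. Unless P = PSPACE, no polynomial-time method guarantees any fixed smaller error. In particular, the limit is not the minimizer over $X^\star$ of any criterion that can be constructed and minimized in polynomial time, even if that criterion depends on the whole instance.

The next result, proved in the Appendix, shows that this lower bound is tight.

*Proposition 5.1 (Prediction in polynomial space):* Fix a rational $\rho\in(0,1)$. For every instance, $x_\infty$ can be computed to accuracy $2^{-k}$ in space polynomial in $k$ and the size of the instance. Consequently, distinguishing the two cases of Theorem 5.1 is PSPACE-complete.

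Hardness is not peculiar to continuous time. For $|L|<1$, consider the iteration
$$\begin{aligned}h_k&=y_k-Ly_k-u_k,&\qquad x^i_{k+1}&=\arg\min_s\ f^i(s)+\tfrac12(s+h^i_k)^2,\\ y_{k+1}&=x_{k+1}+h_k,&u_{k+1}&=u_k+Ly_{k+1},\end{aligned}\tag{9}$$
started from $u=\bar b$ and a given vector $y$. This is the dual consensus ADMM of [17] with edge-dependent penalties and a local proximal term.

*Proposition 5.2 (Hardness for decentralized ADMM):* The conclusion of Theorem 5.1 holds for the limit of (9), with $|L|\le1/2$, when the reduction also supplies a rational initial vector $y$.

*Proof:* Iteration (9) is equivalent to
$$u_{k+1}-u_k=Ly_{k+1},\quad(I-L)(y_{k+1}-y_k)=x_{k+1}-u_{k+1},\quad\nabla f(x_{k+1})=-y_{k+1}. \tag{10}$$
These are proximal point steps in the norm $\|(u,y)\|_*^2=u^\top L^+u+y^\top(I-L)y$. Such steps converge to a zero of the underlying maximal monotone operator whenever one exists [18], so the limit is defined.

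Take $L=\eta^2K$ and the costs (5). Suppose a second sequence satisfies the last equation of (10) exactly and the first two with errors $r_k$ and $\tilde r_k$. Pair the differences of the first two equations with $L^{-1}\Delta u_{k+1}$ and $\Delta y_{k+1}$. Since $\Delta x_{k+1}^\top\Delta y_{k+1}\le0$,
$$\|\Delta(u,y)_{k+1}\|_*\le\|\Delta(u,y)_k\|_*+|r_k|_{L^{-1}}+|\tilde r_k|_{(I-L)^{-1}}.$$

Apply this to the samples $(\eta Kq,w,\hat x)(k\eta)$ of the motion in Theorem 5.1. The error of a Riemann sum with mesh $\eta$ is at most $\eta$ times the total variation of the integrand. Hence the errors up to time $\tau_*$ sum to at most $2\mathcal D+\Gamma^{O(1)}\eta$, which is negligible.

Start (9) from a rational approximation of $(\eta Kq(0),w(0))$ that keeps the node 0 entries zero. Step 7 applies in the norm $\|\cdot\|_*$. The doubling and scaling of Lemma 4.3, with no translation and with $\bar b$ equal to the initial $u$, complete the proof. □

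## VI. Conclusions

We determined the complexity of the allocation selected by the algorithm of [1]. For piecewise quadratic costs on weighted graphs with binary data, predicting it is PSPACE-complete, even with one resource, a cold start and only two tied agents. A quadratic rule describes the limit as long as the tied agents stay on their linear pieces, but no efficiently computable rule does so in general unless P = PSPACE. An application that needs a predictable tie-breaking rule on all instances must therefore build one into the algorithm, for example as in [5], [6].

The hard instances are badly scaled and converge after exponentially long times. We make no claim about well-scaled instances. Unit edge weights, and iteration (9) with zero initial multipliers, remain open.

## Appendix

### Proof of Lemma 5.1

Products are written in order of application. We recall the construction of [13], which uses the fact that every 5-cycle is a commutator of two 5-cycles.

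Given a complete binary NAND tree $G$ of depth $h$ and a 5-cycle $\beta$, we define a word $W(G,\beta)$ of $4^h$ even permutations. Its product is $\beta$ if $G$ is true and the identity otherwise. For a leaf, the word is that single letter. For $G=\mathrm{NAND}(G_1,G_2)$, choose 5-cycles with $\beta_1\beta_2\beta_1^{-1}\beta_2^{-1}=\beta^{-1}$, form
$$W(G_1,\beta_1)\,W(G_2,\beta_2)\,W(G_1,\beta_1^{-1})\,W(G_2,\beta_2^{-1}),$$
and multiply its first letter on the left by $\beta$. Each letter depends on one leaf. That leaf and the two possible values of the letter are found in time polynomial in $h$ by following the base-4 digits of the letter's index.

Expanding the quantifiers and connectives of $\Psi$ gives a complete NAND tree of polynomial depth $h$. Its leaves are constants computable in polynomial time from their addresses. Take its word for $\alpha$ and multiply the first letter on the left by $\alpha$. We obtain letters $g_0,\dots,g_{4^h-1}$ with product $\alpha^2$ if $\Psi$ is true and $\alpha$ otherwise. A polynomial-size circuit $\mathcal C$, constructible from $\Psi$, computes $g_s$ from $s$. This is the argument of [14].

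Let the counter consist of $s$ in its high bits, followed by one bit for each gate of $\mathcal C$. For an even permutation $g$, let $\psi_g$ assert that the low bits are the correct gate values on input $s$ and that the output is $g$. This is a conjunction of polynomially many conditions on at most three bits each. It therefore has a NAND tree of logarithmic depth.

Write $g$ as a product of 5-cycles and apply the construction above to $\psi_g$ and each factor. This gives a word of polynomial length whose product is $g$ when $\psi_g$ holds and the identity otherwise. Concatenate these words over all even $g$. For each $s$, exactly one choice of the low bits is correct, so the product over all counter values is $g_0g_1\cdots g_{4^h-1}$.

Each letter depends on at most one counter bit. Factoring its two possible values into transpositions, conditioned on the two values of that bit, gives a loop program. □

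### Proof of Proposition 5.1

Call a number *moderate* if it is at most exponential in a polynomial of $k$ and the instance size. We use two standard facts about rational linear inequalities [19, Ch. 10]. A linear program with a finite optimum has an optimal solution and value of polynomial bit length. Also, the distance from a point to a nonempty rational polyhedron is at most a moderate multiple of its largest constraint violation (Hoffman's bound).

Work in the affine space $\mathbf 1^\top u=\mathbf 1^\top\bar b$. The field $F$ is affine on each of finitely many closed rational polyhedra that cover this space, and it has a moderate Lipschitz constant. The norms $\|\cdot\|$ and $|\cdot|$ are equivalent with moderate constants. Since (1) is solvable, some equilibrium has moderate size. By (3), the trajectory stays in a ball of moderate radius.

Let $y^\star$ be the multiplier of that equilibrium and put $g=\nabla f(x)+y^\star\mathbf 1$. Integrate (3) against the equilibrium. Each $\nabla f^i$ is monotone with a moderate Lipschitz constant, so
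$$\int_0^\infty\big(|g|^2+|x-u|^2+y^\top Ly\big)dt$$
is moderate. Put $a=\mathbf 1^\top(y-y^\star\mathbf 1)$ and $e=\mathbf 1^\top(x-u)$. Then $\dot a=e$ and $\dot e=-\mathbf 1^\top g-\rho e-a$, whence
$$\frac{d}{dt}(ae)\le e^2+\tfrac12(\mathbf 1^\top g+\rho e)^2-\tfrac12a^2.$$
Thus $\int_0^\infty a^2dt$ is moderate, and so is $\int_0^\infty|F(\xi(t))|^2dt$.

For any $\beta>0$, there is consequently a time, at most a moderate multiple of $\beta^{-2}$, at which $|F(\xi(t))|\le\beta$. On a polyhedron containing that state, the minimum of the largest absolute entry of $F$ is either zero or at least the reciprocal of a moderate number. For $\beta$ below this level it is zero. Hoffman's bound then gives an equilibrium within a moderate multiple of $\beta$, and by (3) the trajectory stays that close to it afterwards.

Letting $\beta\to0$ proves convergence to an equilibrium. Taking $1/\beta$ moderate and sufficiently large gives a computable moderate time $t_*$ with $|x(t_*)-x_\infty|\le2^{-k-1}$.

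Finally, apply Euler's method on $[0,t_*]$ with step $h$. Round each iterate with error at most $h^2$, preserving $\mathbf 1^\top u$. As long as the resulting polygon stays within distance 1 of the trajectory, its residual is at most a moderate multiple of $h$. By Lemma 4.1, a sufficiently large moderate $1/h$ keeps its error below $2^{-k-1}$ throughout. Only the current iterate and a step counter need to be stored, and both have polynomial bit length. □
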